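# Stealthy Attacks on $p$ Target Vertices: The Expected Output-to-Output Gain Is Accurate within a Factor $p$, and Any Smaller Factor Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately the impact of a stealthy attack can be computed in the networked control system of Nguyen, Teixeira, and Medvedev. One given vertex is attacked, given monitors bound output energies, and the horizon and final state are free. Their defense cost averages, over $p$ possible targets, the worst impact on each target separately. We compare it with the joint impact, the largest average impact that a single attack signal achieves. First, we prove that their semidefinite program is exact for one target and any number of monitors. Hence their expected impact and the multi-target semidefinite program overestimate the joint impact by at most a factor $p$. Next, for every fixed $p\ge2$ and $\varepsilon\in(0,1)$, we construct networks on which both overestimate it by more than $p-\varepsilon$. Then, we prove that approximating the joint impact within $p-\varepsilon$ is NP-hard. Both lower bounds hold for dominating monitor sets on unweighted trees, which have no finite unstable zeros. They use nonuniform self-loop gains and alarm thresholds, encoded in binary. Finally, an explicit example shows a gap with only two targets and three monitors.

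## I. Introduction

An operator who places sensors in a networked control system needs to know how much damage an adversary can cause without raising an alarm. The output-to-output gain [2] measures this damage as the largest energy of a performance output that is compatible with a bound on the energy of a detector output.

Nguyen, Teixeira, and Medvedev [1] base a security allocation method on this metric, with a separate alarm at each monitor vertex. They evaluate the impact on one target vertex by a semidefinite program (SDP), and they average the results over a belief about the target. After the self-loop gains are tuned to remove finite unstable zeros, this expected impact is bounded exactly when the monitors form a dominating set.

The expected impact lets the adversary use a different signal for each target. An adversary who shares the uncertainty, or who wants to disturb several vertices at once, has only one signal. We call the resulting value the *joint impact*. The question is whether the method of [1] can be refined to compute it.

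Later studies take up multi-vertex objectives in related models. The corresponding SDP is stated to be exact in [3], [4]. It serves as an upper bound in [5], [6], and [5] gives a sufficient condition for exactness. To our knowledge, neither its worst-case error nor the complexity of the underlying problem has been determined.

The usual argument for exactness is the S-procedure. Megretski and Treil [7] proved it lossless for any number of time-invariant quadratic constraints on an infinite horizon, by moving signals far apart in time. In [1], however, the final state is free. A signal that exploits the end of the horizon cannot be moved away from it, so that argument does not apply.

For static problems, Nemirovski, Roos, and Terlaky [8] showed that the SDP relaxation of quadratic maximization over an intersection of ellipsoids can have a large gap. Our basic example imitates this geometry. However, a static objective of fixed rank $p$ can be approximated arbitrarily well by maximizing a constant number of linear functions. Hardness for a fixed number of targets therefore has to come from the dynamics. We obtain it from a hypergraph coloring theorem of Guruswami and Lee [9].

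For a given attack vertex, a given monitor set, and a free horizon and final state, our contributions are as follows.

1. The single-target SDP is exact for any number of monitors. This equality is asserted in [1], and we give a proof that covers the free final state. It yields a factor-$p$ guarantee for $p$ targets.
2. For every $p\ge2$, the worst-case ratio of the multi-target SDP to the joint impact is exactly $p$.
3. For every fixed $p\ge2$, no polynomial-time algorithm guarantees a constant factor below $p$, unless $\mathrm P=\mathrm{NP}$. For beliefs with full support, no constant factor is possible.

The lower bounds hold on unweighted trees with dominating monitor sets, so they meet the conditions for boundedness in [1]. They use many monitors and nonuniform gains and thresholds.

Section II states the problem, and Section III proves the upper bounds. Section IV constructs the networks with the largest gap, and Section V proves hardness. Section VI gives a small example, and Section VII concludes.

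**Notation:** $e_i$ is a standard basis vector and $|\cdot|$ is the Euclidean norm. We write $[n]=\{1,\dots,n\}$ and $\mathcal V_{-a}=\mathcal V\setminus\{a\}$. The real Hilbert space $\mathcal L_2(-\infty,0]$ is denoted by $\mathcal H$, with norm $\|\cdot\|$. For $\lambda>0$, the signal $\kappa_\lambda(t)=\sqrt{2\lambda}\,e^{\lambda t}$ is a unit vector of $\mathcal H$. The Hardy spaces $H_2$ and $H_\infty$ are taken on the right half-plane, and their elements satisfy $F(\bar s)=\overline{F(s)}$.

## II. Problem Description

We first recall the model of [1] and define the quantities to be compared. We then rewrite attacks in a form that is convenient for the proofs.

### A. Network and stealthy attacks

Let $L$ be the Laplacian of a connected undirected graph with unit edge weights and vertex set $\mathcal V$. Given self-loop gains $\theta_i>0$, put $\bar L=L+\mathrm{diag}(\theta_i)$. An attack on vertex $a$ acts through

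$$\dot x=-\bar Lx+e_a\zeta,\qquad x(0)=0. \tag{1}$$

Each vertex $m$ of a nonempty monitor set $\mathcal M$ has a threshold $\delta_m>0$. An attack $(T,\zeta)$, with $T<\infty$ and $\zeta\in\mathcal L_2[0,T]$, is *stealthy* if

$$\int_0^Tx_m^2\,dt\le\delta_m\qquad\text{for all }m\in\mathcal M .$$

No condition is placed on $x(T)$.

### B. Measures of impact

Let $\pi$ be a probability distribution on $\mathcal V_{-a}$, called the belief. The $p$ vertices in its support are the targets. With suprema over stealthy attacks, define

$$J_\rho=\sup\int_0^Tx_\rho^2\,dt,\qquad Q=\sum_\rho\pi(\rho)J_\rho,\qquad W=\sup\sum_\rho\pi(\rho)\int_0^Tx_\rho^2\,dt .$$

Here $Q$ is the expected impact of [1], and $W$ is the joint impact. Let $S$ be the infimum of $\sum_m\gamma_m\delta_m$ over $\gamma_m\ge0$ and $P\succeq0$ subject to

$$\begin{bmatrix}-\bar LP-P\bar L+\sum_\rho\pi(\rho)e_\rho e_\rho^\top-\sum_m\gamma_me_me_m^\top&Pe_a\\ e_a^\top P&0\end{bmatrix}\preceq0. \tag{2}$$

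We put $S=\infty$ if (2) is infeasible. For $p=1$, this is the SDP of [1, Sec. III-A].

**Remark 1.** The energies in [1] carry a factor $1/T$, which is removed by rescaling $\zeta$. Attacks can be delayed, so the supremum over $T$ equals the long-horizon limit. The free final state is the reason why $P\succeq0$ is required in (2) and why unstable zeros matter in [1, Lem. 2]. ◁

### C. Attacks on a half-line

Shift time so that the horizon ends at $0$. Attacks then become the compactly supported elements of $\mathcal H$, and $x_i=G_i\zeta$ with $G_i(s)=e_i^\top(sI+\bar L)^{-1}e_a$. By truncation and a slight rescaling, the suprema above do not change when all $\zeta\in\mathcal H$ are allowed.

The map $u\mapsto\hat u(s)=\int_{-\infty}^0u(t)e^{st}dt$ identifies $\mathcal H$ with $H_2$. For $F\in H_\infty$ and $u\in\mathcal H$, we write $Fu$ for the output of the causal filter $F$. Under the identification, this operator is the adjoint of multiplication by $F$. We use the following standard facts; see [10, Ch. II] for background.

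- **(F1)** Filters commute, $\|Fu\|\le\|F\|_\infty\|u\|$, and $F\kappa_\lambda=F(\lambda)\kappa_\lambda$.
- **(F2)** A nonzero filter has dense range, because multiplication by it is injective.
- **(F3)** If $Z(s)=\prod_{j=1}^n\frac{s-\lambda_j}{s+\lambda_j}$ with $\lambda_j>0$, then $\|Zu\|=\operatorname{dist}(u,\ker Z)$. The kernel has dimension $n$. It is spanned by the $\kappa_{\lambda_j}$ when the $\lambda_j$ are distinct.
- **(F4)** Put $F^{[\omega]}(s)=F(s/\omega)$ and $(U_\omega u)(t)=\sqrt\omega\,u(\omega t)$. Then $U_\omega$ is unitary, $F^{[\omega]}U_\omega=U_\omega F$, and $U_\omega\kappa_\lambda=\kappa_{\omega\lambda}$.

Integrating (2) along (1) and using $P\succeq0$ gives

$$\sum_\rho\pi(\rho)\|G_\rho\zeta\|^2\le\sum_m\gamma_m\|G_m\zeta\|^2\qquad\text{for all }\zeta\in\mathcal H. \tag{3}$$

In particular, $W\le S$.

## III. Accuracy of the Semidefinite Program

The next lemma replaces separation in time. It merges two attacks without losing any energy at one chosen vertex.

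**Lemma 1.** For every vertex $\rho$ and all $\zeta_1,\zeta_2\in\mathcal H$, there is $\zeta\in\mathcal H$ such that

$$\|G_i\zeta\|^2\le\|G_i\zeta_1\|^2+\|G_i\zeta_2\|^2\qquad\text{for all }i\in\mathcal V,$$

with equality for $i=\rho$. ◁

*Proof.* See Appendix A. ∎

**Theorem 1.** For $p=1$, we have $W=S$. For every $p$,

$$W\le S\le Q\le pW. \tag{4}$$

◁

*Proof.* Let $\rho$ be the only target. Since $W\le S$, we may assume that $J_\rho<\infty$.

View $J_\rho$ as a function of the positive threshold vector. It is nonnegative, monotone, and positively homogeneous, so it is finite everywhere. It is superadditive by Lemma 1, and therefore concave. Let $\gamma$ be a supergradient at $\delta$. Homogeneity gives $\gamma^\top\delta=J_\rho(\delta)$, and hence $0\le J_\rho(\delta')\le\gamma^\top\delta'$ for all $\delta'>0$. Thus $\gamma\ge0$. Letting $\delta'_m$ decrease to $\|G_m\zeta\|^2$ shows that $\gamma$ satisfies (3).

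It remains to construct $P$, for which we use the required supply of Willems [11]. Let $\mathcal X$ be the controllable subspace. For $\xi\in\mathcal X$, let $V(\xi)$ be the infimum of $\sum_m\gamma_m\|x_m\|^2-\|x_\rho\|^2$ over compactly supported attacks with final state $\xi$. This is the infimum of a nonnegative quadratic form over the fibers of a linear map. Hence $V$ is a nonnegative quadratic form. Concatenating trajectories gives $\dot V\le\sum_m\gamma_mx_m^2-x_\rho^2$ on $\mathcal X$.

Write a general state as $x=x'+x''$ with $x'\in\mathcal X$ and $x''\perp\mathcal X$. Symmetry of $\bar L$ gives $\dot x''=-\bar Lx''$. For $\sigma>0$,

$$x_\rho^2\le(1+\sigma)(x'_\rho)^2+(1+\sigma^{-1})|x''|^2,\qquad (x'_m)^2\le(1+\sigma)x_m^2+(1+\sigma^{-1})|x''|^2.$$

Since $\bar L\succ0$, the form $x^\top Px=(1+\sigma)V(x')+k|x''|^2$ satisfies (2) with multipliers $(1+\sigma)^2\gamma$ when $k$ is large. Letting $\sigma\to0$ gives $S\le J_\rho$.

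For general $p$, the $\pi$-average of feasible single-target pairs $(\gamma,P)$ satisfies (2), so $S\le Q$. Finally, $W\ge\pi(\rho)J_\rho$ for each target, and summing gives $Q\le pW$. ∎

**Remark 2.** Suppose that the belief for each attack vertex has at most $p$ targets. By (4), a monitor set that minimizes the sensor cost plus $\max_aQ$, as in [1], is within a factor $p$ of optimal for the sensor cost plus $\max_aW$. ◁

## IV. Networks with the Largest Gap

In this section, we show that the factor $p$ in (4) is sharp. We first reduce the design of a network to the design of filters. We then build filters that force the adversary to choose one direction in $\mathbb R^p$.

### A. Realizing filters by trees

**Definition 1 (Spider instance).** The graph of a spider instance consists of paths of equal length, called legs, joined at the attack vertex. The targets are leaves, and all other vertices are monitors. Gains and thresholds are rational. ◁

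The monitor set of a spider instance is dominating. Moreover, the finite invariant zeros between any two vertices of a tree are the roots of the principal minor of $sI+\bar L$ obtained by deleting the path between them. These roots are real and negative. Thus the conclusion of [1, Lem. 3] holds for every pair of vertices.

Let $\mathcal R$ be the set of functions

$$F(s)=\mu\prod_{i=1}^n\frac{s+z_i}{s+t_i},\qquad \mu,z_i,t_i\text{ positive and rational}.$$

Let $\mathcal R_1$ consist of those with $F(0)=F(\infty)=1$. Call a signal *$\Lambda$-simple* if it is a finite sum $\sum_k\alpha_k\kappa_{\lambda_k}$ with $\lambda_k\le\Lambda$ and $\sum_k|\alpha_k|\le\Lambda$.

**Definition 2 (Filter problem).** A filter problem consists of:

- target filters $F_1,\dots,F_p\in\mathcal R$ with a common value at infinity, and probabilities $\pi_1,\dots,\pi_p$;
- monitor filters $F_{p+1},\dots,F_n\in\mathcal R$ with rational thresholds $\delta_j>0$.

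The payoff of $u\in\mathcal H$ is $Y(u)=\sum_{i\le p}\pi_i\|F_iu\|^2$. Signals $u_1,\dots,u_k$ are *feasible on average* if $\frac1k\sum_l\|F_ju_l\|^2\le\delta_j$ for all $j>p$. For $k=1$, we simply say *feasible*. The supremum of $Y$ over feasible signals is $W_F$. ◁

**Lemma 2.** Consider a filter problem in factored form and rational numbers $\eta\in(0,1)$ and $\Lambda\ge1$. One can compute in polynomial time a rational $\beta>0$ and a spider instance, with the same belief, that have the following properties.

(a) $W\le(1+\eta)\beta W_F$.

(b) If $\Lambda$-simple signals $u_1,\dots,u_k$ are feasible on average, then $S\ge(1-\eta)\beta\frac1k\sum_lY(u_l)$. For $k=1$, this bound also holds for $W$.

If the monitors that are not leaves are removed, then (a) remains true and (b) holds for arbitrary signals in $\mathcal H$. ◁

*Proof.* See Appendix B. ∎

Although their poles and zeros are real and negative, the filters in $\mathcal R$ approximate a large class of functions.

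**Lemma 3.** If $h\in H_\infty$ is a rational function, then $e^h$ is a uniform limit of elements of $\mathcal R$. If $h(0)=h(\infty)=0$, these elements can be taken in $\mathcal R_1$. ◁

*Proof.* See Appendix C. ∎

### B. Forcing the choice of a direction

The static model is the following. If $(c^\top\xi)^2\le1/p$ for every unit vector $c\in\mathbb R^p$, then $|\xi|^2\le1/p$. In contrast, the vectors $e_1,\dots,e_p$ have length one and satisfy these constraints on average. The next lemma reproduces this with one input signal and filters in $\mathcal R$.

**Lemma 4.** Let $p\ge2$ and let $\tau\in(0,1/4)$ be rational. There exist

- a finite set $\mathcal C\subset\mathbb R^p$ of unit vectors containing $e_1,\dots,e_p$, and *probes* $\phi_c\in\mathcal R_1$ for $c\in\mathcal C$;
- a finite set of *guards* $\mathcal D\subset\mathcal R$ containing the constant $1$, and a positive integer $b$;
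- signals $v_1,\dots,v_p$, each a finite linear combination of $\kappa_\lambda$ with $\lambda\in[1,2]$,

such that the following hold.

(a) For all $i$, $g\in\mathcal D$, and $c\in\mathcal C$, we have $\|gv_i\|^2\le b$ and $\big|\|\phi_cv_i\|^2-c_i^2\big|\le\tau$.

(b) If $v\in\mathcal H$ satisfies $\|gv\|^2\le b+2$ for all $g\in\mathcal D$, then

$$\sum_{i=1}^p\|\phi_{e_i}v\|^2\le(1+\tau)\max_{c\in\mathcal C}\|\phi_cv\|^2+\tau .$$

◁

*Proof.* See Appendix D. ∎

**Theorem 2.** For every $p\ge2$ and $\varepsilon\in(0,1)$, there is a spider instance with a uniform belief on $p$ targets such that

$$0<(p-\varepsilon)W<S\le Q<\infty.$$

◁

*Proof.* Take $\phi_{e_1},\dots,\phi_{e_p}$ as target filters. As monitor filters, take every guard with threshold $b$ and every probe with threshold $1/p+\tau$. Lemma 4(b) gives

$$pW_F\le(1+\tau)(1/p+\tau)+\tau .$$

By Lemma 4(a) and $\sum_ic_i^2=1$, the signals $v_1,\dots,v_p$ are feasible on average. Each satisfies $pY(v_i)\ge1-\tau$.

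Apply Lemma 2 with $\eta=\tau$ and with $\Lambda$ large enough for these signals. The resulting instance has $0<W<\infty$ and

$$\frac SW\ge\frac{(1-\tau)^2}{(1+\tau)\,[(1+\tau)(1/p+\tau)+\tau]} .$$

The right-hand side tends to $p$ as $\tau\to0$. The remaining inequalities follow from (4). ∎

**Remark 3.** The lower bound on $S$ uses only (3), so nonquadratic storage functions cannot close the gap. The gap also survives three changes:

- a sufficiently large bound on the attack energy, since only finitely many attacks are used to bound $S$;
- sufficiently small positive weights on the other vertices, since they are all monitored;
- a terminal condition on the attacks, which can only lower $W$.

Thus the SDP with $P\succeq0$ in [3, eq. (26)] is in general only an upper bound. ◁

## V. Computational Complexity

Theorem 2 concerns one relaxation. In this section, we extend the lower bound to all polynomial-time algorithms. We run many copies of Lemma 4 at different time scales, while keeping one attack vertex and $p$ targets.

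### A. Separating time scales

Fix the objects of Lemma 4. For a positive integer $B$ and rational numbers $\nu\in(0,1)$ and $K>1$, define

$$\psi(s)=\frac{s}{(s+1)^2},\qquad\chi(s)=\frac{(s+\nu)(s+1/\nu)}{(s+1)^2}.$$

For $j\in[B]$, the *$j$-th component* of $u\in\mathcal H$ is $u^{(j)}=U_{K^j}^{-1}\psi^{[K^j]}u$. For a nonempty set $I\subseteq[B]$ and a probe or guard $\phi$, put

$$F_{I,\phi}=\nu\prod_{j\in I}(\chi\phi)^{[K^j]}\in\mathcal R. \tag{5}$$

The next lemma shows that this product adds up the energies of the selected components.

**Lemma 5.** There is an integer $c_0$, independent of $B$, with the following property. One can compute $\nu$ and $K$ in time polynomial in $B$ so that (a) and (b) hold.

(a) Let $\phi$ be a probe, or let $\phi$ be a guard and $|I|=1$. If $\|u\|\le c_0B$, then

$$\Big|\,\|F_{I,\phi}u\|^2-\sum_{j\in I}\|\phi u^{(j)}\|^2\Big|\le\tau .$$

(b) For every map $\iota:[B]\to[p]$, there is a $(2K^B+c_0B)$-simple signal $u$ with $\|u\|\le c_0B$ such that, for all $j$ and all probes and guards $\phi$,

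$$\big|\,\|\phi u^{(j)}\|^2-\|\phi v_{\iota(j)}\|^2\big|\le\tau .$$

◁

*Proof.* See Appendix E. ∎

### B. Hardness of approximation

We use the main theorem of [9] in the following form.

**Proposition 1 (Guruswami and Lee [9]).** Fix integers $p,q\ge2$ and a number $\alpha>0$. Given a $pq$-uniform hypergraph on the vertex set $[B]$, it is NP-hard to distinguish these cases.

- **Yes:** There is a $p$-coloring in which every color occurs at least $q-1$ times in every hyperedge.
- **No:** Every set of at least $\alpha B$ vertices contains a hyperedge. ◁

A formulation with a probability measure on the vertices implies this one. Replace a vertex of mass $w$ by $\lfloor wn\rfloor+1$ copies, where $n$ is a large constant times the number of vertices, and include all copies of each hyperedge.

**Theorem 3.** Fix $p\ge2$ and $\varepsilon\in(0,1)$. Consider a spider instance with a uniform belief on $p$ targets and a rational $W_0>0$, with all numbers encoded in binary. It is NP-hard to distinguish

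$$W\le W_0\qquad\text{from}\qquad W>(p-\varepsilon)W_0 .$$

Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a number between $W$ and $(p-\varepsilon)W$. ◁

*Proof.* Fix a small rational $\tau$ and the objects of Lemma 4. Let $\Phi$ bound the $H_\infty$ norms of the probes, and set

$$q=\lceil1/\tau\rceil,\qquad r=pq,\qquad\vartheta=\frac1p+4\tau,\qquad\alpha=\frac{\tau}{|\mathcal C|\,p\,\Phi^2(b+2)} .$$

All of these are independent of the input. Given a hypergraph from Proposition 1, where we may assume $B\ge p$, form the following filter problem with uniform belief.

| Role | Filter | Threshold |
|---|---|---|
| Target, for each $i\in[p]$ | $F_{[B],\phi_{e_i}}$ | none |
| Monitor | $1$ | $c_0^2B^2$ |
| Monitor, for each $j\in[B]$ and $g\in\mathcal D$ | $F_{\{j\},g}$ | $b+1$ |
| Monitor, for each hyperedge $I$ and $c\in\mathcal C$ | $F_{I,\phi_c}$ | $r\vartheta$ |

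The target filters all equal $\nu$ at infinity. The problem can be written down in polynomial time.

*Yes case.* Let $\iota$ be the coloring, and take $u$ from Lemma 5(b). The first monitor is satisfied. Each guard monitor has energy at most $b+2\tau\le b+1$.

A color occurs at most $pq-(p-1)(q-1)<p+q$ times in a hyperedge $I$. Therefore

$$\sum_{j\in I}c_{\iota(j)}^2\le p+q\le r(1/p+\tau).$$

Lemmas 4(a) and 5 now give

$$\|F_{I,\phi_c}u\|^2\le r(1/p+\tau)+2r\tau+\tau\le r\vartheta .$$

So $u$ is feasible. Component $j$ contributes at least $1-2\tau$ to target $\iota(j)$. Hence

$$pY(u)\ge B(1-2\tau)-p\tau\ge B(1-3\tau). \tag{6}$$

*No case.* Let $u$ be any feasible signal. The first monitor makes Lemma 5(a) applicable, so $\|gu^{(j)}\|^2\le b+2$ for all $j$ and all guards $g$. For $c\in\mathcal C$, put

$$I_c=\{j:\|\phi_cu^{(j)}\|^2>\vartheta+\tau\}.$$

A hyperedge $I\subseteq I_c$ would give $\|F_{I,\phi_c}u\|^2>r(\vartheta+\tau)-\tau\ge r\vartheta$, contradicting feasibility. Thus $|I_c|<\alpha B$.

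If $j$ belongs to no $I_c$, Lemma 4(b) gives

$$\sum_i\|\phi_{e_i}u^{(j)}\|^2\le(1+\tau)(\vartheta+\tau)+\tau .$$

There are fewer than $|\mathcal C|\alpha B$ other indices. For each of them, the same sum is at most $p\Phi^2(b+2)$, because $1$ is a guard. Together they contribute at most $\tau B$. Applying Lemma 5(a) to the $p$ targets yields

$$pW_F\le B\,[(1+\tau)(\vartheta+\tau)+3\tau]. \tag{7}$$

*Passage to a network.* Apply Lemma 2 with $\eta=\tau$ and $\Lambda=2K^B+c_0B$, and put

$$W_0=(1+\tau)\frac{\beta B}{p}\,[(1+\tau)(\vartheta+\tau)+3\tau].$$

In the No case, (7) gives $W\le W_0$. In the Yes case, (6) gives $W\ge(1-\tau)(1-3\tau)\beta B/p$. The ratio of this lower bound to $W_0$ tends to $p$ as $\tau\to0$. ∎

The beliefs in [1] are positive on all of $\mathcal V_{-a}$. In that case no constant factor remains.

**Corollary 1.** For rational beliefs with full support on $\mathcal V_{-a}$, approximating $W$ within any constant factor is NP-hard, even on trees with dominating monitor sets. ◁

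*Proof.* Take an instance from Theorem 3, and put $\sigma=\min\{1/2,\,W_0/\max_m\delta_m\}$. Multiply its belief by $1-\sigma$, and spread the mass $\sigma$ uniformly over the remaining vertices of $\mathcal V_{-a}$. These vertices are monitors, so the new joint impact $W'$ satisfies $W/2\le W'\le W+W_0$. It is therefore NP-hard to distinguish $W'\le2W_0$ from $W'>(p-1)W_0/2$, and $p$ is arbitrary. ∎

**Remark 4.** Theorem 3 concerns the evaluation of a given pair $(a,\mathcal M)$. The gains and thresholds have polynomially many bits but are not polynomially bounded, so strong NP-hardness is not claimed. The free final state is essential to the gap. If all energies are instead integrated over $[0,\infty)$ for $\zeta\in\mathcal L_2[0,\infty)$, the S-procedure is lossless for every $p$ [7]. ◁

## VI. An Explicit Example

The preceding networks are large. This section shows that a strict gap already occurs with two targets and three monitors.

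Put $z=(s-1)/(s+1)$ and

$$H_k(s)=\Big(\frac{s+2k-1}{s+1}\Big)^2=\big(k-(k-1)z\big)^2,\qquad k=0,\dots,5 .$$

Take $H_2$ and $H_4$ as targets, with probabilities $2/3$ and $1/3$. Take $H_1$, $H_3$, and $H_5$ as monitors, with thresholds $k^2(k^2+2)$, that is, $3$, $99$, and $675$.

The energy $\|H_ku\|^2$ is a polynomial of degree at most four in $k$, so its fifth difference vanishes. For feasible $u$, this gives

$$15\,Y(u)=5\|H_1u\|^2+10\|H_3u\|^2+\|H_5u\|^2-\|z^2u\|^2\le1680. \tag{8}$$

Thus $W_F\le112$.

The signals $f_0=\sqrt2e^t$ and $f_1=\sqrt2(1+2t)e^t$ form an orthonormal basis of $\ker z^2$, with $zf_0=0$ and $zf_1=f_0$. For $u=(\xi_1+2\xi_2)f_0+\xi_2f_1$,

$$\|H_ku\|^2=k^2\big[(\xi_1^2+\xi_2^2)k^2+4\xi_1\xi_2k+4\xi_2^2\big]. \tag{9}$$

The choices $\xi=(1,0)$ and $\xi=(0,1)$ have average energy $k^2(k^2+2)$. They are feasible on average, with average payoff $\frac23\cdot24+\frac13\cdot288=112$.

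Suppose that feasible signals $u_n$ satisfy $Y(u_n)\to112$. They are bounded because $H_1=1$. By (8), $\|z^2u_n\|\to0$ and all three constraints become tight. By (F3), a subsequence converges to an element of $\ker z^2$.

For this limit, the bracket in (9) equals $k^2+2$ at $k=1,3,5$, and hence for all $k$. This requires $\xi_1^2=\xi_2^2=1/2$ and $\xi_1\xi_2=0$, which is impossible. Therefore $W_F<112$.

For small $\eta$, the last assertion of Lemma 2 gives a tree with three monitors on which $W<S<\infty$. The construction in Appendix B uses five legs of length eight, so the tree has 41 vertices.

## VII. Conclusion

With a free horizon and final state, the SDP of [1] is exact for one target, and exactness can fail for two. For $p$ targets, the expected output-to-output gain approximates the joint impact within a factor $p$. For fixed $p$ and binary-encoded data, no polynomial-time method guarantees a smaller constant factor unless $\mathrm P=\mathrm{NP}$, even on trees with dominating monitor sets. We leave open how much better one can do when the gains and thresholds are uniform or lie in a polynomial range.

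## Appendix A: Proof of Lemma 1

We write a column of $H_2$ functions as an inner column times a scalar outer function. This device is classical in interpolation theory; see, for example, [12].

Put $y_k=G_\rho\zeta_k$. If both signals vanish, take $\zeta=0$. Otherwise, consider $w=(|\hat y_1|^2+|\hat y_2|^2)^{1/2}$ on the imaginary axis. It is even and square integrable. It dominates the modulus of a nonzero $H_2$ function, so $\log w$ is integrable against $d\omega/(1+\omega^2)$.

Hence there is an outer function $o\in H_2$ with boundary modulus $w$ [10, Ch. II]. Since $o$ is outer and $|\hat y_k|\le|o|$ on the axis, the quotients $\Psi_k=\hat y_k/o$ belong to $H_\infty$. They satisfy $|\Psi_1|^2+|\Psi_2|^2=1$ almost everywhere on the axis.

The map $\mathcal U:f\mapsto(\Psi_1f,\Psi_2f)$ is therefore an isometry from $H_2$ into $H_2\oplus H_2$. In the time domain, its adjoint is the contraction $(u_1,u_2)\mapsto\Psi_1u_1+\Psi_2u_2$.

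Set $\zeta=\Psi_1\zeta_1+\Psi_2\zeta_2$. Since filters commute,

$$G_i\zeta=\Psi_1G_i\zeta_1+\Psi_2G_i\zeta_2,$$

which proves the inequalities. For $i=\rho$, the transform of this signal is $\mathcal U^*\mathcal Uo=o$. Its squared norm is $\|y_1\|^2+\|y_2\|^2$. ∎

## Appendix B: Proof of Lemma 2

*Step 1: The graph.* Let $d(s)$ be the product of the monic numerators of $F_1,\dots,F_n$, and let $D$ be its degree. Inserting a factor $(s+1)/(s+1)$ if necessary, assume $D\ge1$. Then

$$\frac{F_j(s)}{F_j(\infty)\,d(s)}=\prod_{i=1}^D\frac1{s+t_{ji}}$$

with positive rational $t_{ji}$. Put $\sigma=\eta/20$ and $R=(2+4D/\sigma)/\min t_{ji}$.

Attach to $a$ one leg with $D$ vertices for each filter. Give the $i$-th vertex of leg $j$ the gain $Rt_{ji}$ minus its degree, and put $\theta_a=1$. All gains are at least one. Hence $\bar L\succeq I$, and $\|x_i\|\le\|\zeta\|$ at every vertex.

*Step 2: The leaf signals.* The block of $\bar L$ on leg $j$ is $M_j=R\,\mathrm{diag}(t_{j1},\dots,t_{jD})-A_D$, where $A_D$ is the adjacency matrix of a path. By the cofactor formula, the transfer function from $x_a$ to the leaf $\ell_j$ is $1/\det(sI+M_j)$.

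Since $\|A_D\|\le2$, Weyl's inequality lets us number the eigenvalues $\mu_{ji}$ of $M_j$ so that $|\mu_{ji}-Rt_{ji}|\le2$. In particular, $\mu_{ji}\ge4D/\sigma$. The function $\Delta_j=\prod_i(s+Rt_{ji})/(s+\mu_{ji})$ thus satisfies

$$\|\Delta_j-1\|_\infty\le\Big(1+\frac{\sigma}{2D}\Big)^D-1\le\sigma .$$

Put $C_0(s)=G_a(s)/(R^Dd(s/R))$. Then $F_j(\infty)\,x_{\ell_j}=\Delta_jF_j^{[R]}C_0\zeta$. The operator $C=U_R^{-1}C_0$ has dense range by (F2), and (F4) gives

$$(1-\sigma)\|F_jC\zeta\|\le F_j(\infty)\|x_{\ell_j}\|\le(1+\sigma)\|F_jC\zeta\|. \tag{10}$$

*Step 3: Simple signals.* For $\lambda>0$, positive definiteness gives $G_a(\lambda)\ge1/(\lambda+\bar L_{aa})=1/(\lambda+n+1)$. A $\Lambda$-simple signal $\sum_k\alpha_k\kappa_{\lambda_k}$ equals $C\zeta$ for

$$\zeta=\sum_k\alpha_k\,C_0(R\lambda_k)^{-1}\kappa_{R\lambda_k}.$$

This attack satisfies

$$\|\zeta\|\le E:=\Lambda(R\Lambda+n+1)R^Dd(\Lambda).$$

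*Step 4: The thresholds.* For $j>p$, give $\ell_j$ the threshold $(1+\sigma)^2\delta_j/F_j(\infty)^2$. Give every vertex that is not a leaf the threshold $E^2$. Set $\beta=F_1(\infty)^{-2}$. All these numbers are computable in polynomial time.

If $\zeta$ satisfies the leaf thresholds, then $\frac{1-\sigma}{1+\sigma}C\zeta$ is feasible by (10). Therefore

$$W\le\frac{(1+\sigma)^4}{(1-\sigma)^2}\,\beta W_F\le(1+\eta)\beta W_F,$$

which proves (a).

For (b), choose $\zeta_l$ with $C\zeta_l=u_l$ as in Step 3. These attacks satisfy all thresholds on average. By (10), their average impact is at least $(1-\sigma)^2\beta\frac1k\sum_lY(u_l)$. Averaging (3) over them gives the bound on $S$. For $k=1$, the attack is stealthy, which gives the bound on $W$.

If only leaves are monitored, Step 3 is unnecessary. Arbitrary signals can then be approximated from the dense range of $C$ and slightly rescaled. ∎

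## Appendix C: Proof of Lemma 3

The map $w=1/(s+1)$ sends the closed right half-plane, including infinity, onto the disk $|w-\frac12|\le\frac12$. As a function of $w$, $h$ is analytic near this disk. Its Taylor series shows that it is a uniform limit of real polynomials in $w$.

For $k\ge1$, the power $(s+1)^{-k}$ is a uniform limit of products $\prod_{i=1}^k(s+t_i)^{-1}$ with distinct rational $t_i\to1$. By partial fractions, $h$ is a uniform limit of functions

$$\beta_0+\sum_i\frac{\beta_i}{s+t_i}.$$

We may take $e^{\beta_0}$ and the other $\beta_i$ rational. Next,

$$\Big(\frac{s+t+\beta/n}{s+t}\Big)^n\longrightarrow e^{\beta/(s+t)}$$

uniformly, and the left-hand side belongs to $\mathcal R$ for large $n$. Products and exponentials are continuous in $H_\infty$, so the first assertion follows.

Suppose that $h(0)=h(\infty)=0$ and $F_n\to e^h$. Then $F_n(0)$ and $F_n(\infty)$ are rational and tend to one. The functions

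$$\frac{F_n(s)}{F_n(\infty)}\cdot\frac{s+F_n(\infty)/F_n(0)}{s+1}$$

belong to $\mathcal R_1$ and have the same limit. ∎

## Appendix D: Proof of Lemma 4

Let $\sigma\in(0,1/3)$. It will be chosen in terms of $p$ and $\tau$ only.

*Step 1: Directions.* Choose a finite set $\mathcal C$ of unit vectors, containing $e_1,\dots,e_p$, such that

$$\max_{c\in\mathcal C}|c^\top\xi|\ge(1-\sigma)|\xi|\qquad\text{for all }\xi\in\mathbb R^p .$$

Take a unit vector that is orthogonal to no element of $\mathcal C$, and a basis $w_1,\dots,w_p$ of unit vectors close to it. For each $c$, the numbers $c^\top w_j$ are then nonzero and have a common sign $\varsigma_c$. Write $\xi=\sum_j\alpha_j(\xi)w_j$, and fix $A\ge1$ such that $\sum_j|\alpha_j(\xi)|\le A|\xi|$.

*Step 2: Probes.* Choose distinct $\lambda_1,\dots,\lambda_p\in[1,2]$ with $\|\kappa_{\lambda_j}-\kappa_1\|\le\sigma/A$. Define

$$v(\xi)=\sum_j\alpha_j(\xi)\kappa_{\lambda_j},\qquad v_i=v(e_i).$$

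Then $\|v(\xi)\|\le A|\xi|$.

Interpolation gives a real polynomial $h_c$ in $1/(s+1)$ with $h_c(0)=h_c(\infty)=0$ and $h_c(\lambda_j)=\log|c^\top w_j|$. By Lemma 3, there is $\phi_c\in\mathcal R_1$ with $|\phi_c(\lambda_j)-\varsigma_cc^\top w_j|\le\sigma/A$ for all $j$. Using (F1), we obtain

$$\|\phi_cv(\xi)-\varsigma_c(c^\top\xi)\kappa_1\|\le2\sigma|\xi|. \tag{11}$$

*Step 3: Guards.* The guards must keep a signal close to the span of the $\kappa_{\lambda_j}$, although they have no zeros at the $\lambda_j$. Set

$$Z=\prod_j\frac{s-\lambda_j}{s+\lambda_j},\qquad b=\lceil4A^2\rceil,\qquad\Phi=\max_c\|\phi_c\|_\infty,\qquad R=\frac{3\Phi\sqrt{b+2}}{\sigma}.$$

For a standard normal variable $X$ and every $y\in\mathbb C$,

$$\mathbb E\big[Xe^{Xy-y^2/2}\big]=y,\qquad\mathbb E|X|<1 .$$

Truncate this integral and approximate it by a Riemann sum. This gives finitely many real numbers $\varrho_k,\omega_k$ with $\sum_k|\omega_k|\le1$ and

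$$\Big|y-\sum_k\omega_ke^{\varrho_ky-y^2/2}\Big|\le1\qquad\text{for }|y|\le R. \tag{12}$$

Put $\tilde g_k=\exp(\varrho_kRZ-R^2Z^2/2)$. By Lemma 3, choose $g_k\in\mathcal R$ with $\|g_k-\tilde g_k\|_\infty\le1$. Let $\mathcal D$ consist of $1$ and the $g_k$.

*Step 4: Property (a).* Since $\tilde g_k(\lambda_j)=1$, we have $\tilde g_kv_i=v_i$. Thus $\|gv_i\|\le2A$ for every guard. By (11),

$$\big|\|\phi_cv_i\|^2-c_i^2\big|\le2\sigma(2+2\sigma),$$

which is at most $\tau$ for small $\sigma$.

*Step 5: Property (b).* Since $\|Z\|_\infty=1$, (12) gives $\|RZ-\sum_k\omega_kg_k\|_\infty\le2$. If $v$ satisfies the hypothesis of (b), then

$$R\|Zv\|\le\max_k\|g_kv\|+2\|v\|\le3\sqrt{b+2}.$$

By (F3), there is $\xi$ with $\|v-v(\xi)\|\le\sigma/\Phi$. Together with (11), this gives

$$\big|\,\|\phi_cv\|-|c^\top\xi|\,\big|\le\sigma(1+2|\xi|)\qquad\text{for all }c\in\mathcal C .$$

Put $\mu=\max_c\|\phi_cv\|$. Step 1 gives $\mu\ge(1-3\sigma)|\xi|-\sigma$. Therefore

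$$\Big(\sum_i\|\phi_{e_i}v\|^2\Big)^{1/2}\le|\xi|+\sqrt p\,\sigma(1+2|\xi|)\le\frac{1+2\sqrt p\,\sigma}{1-3\sigma}(\mu+\sigma)+\sqrt p\,\sigma .$$

Square this inequality and use $2\mu\le\mu^2+1$. For $\sigma$ small in terms of $p$ and $\tau$, the result is at most $(1+\tau)\mu^2+\tau$. ∎

## Appendix E: Proof of Lemma 5

*Step 1: Constants.* Put $m(s)=\min\{|s|,1/|s|\}$. On the right half-plane, $|\psi|\le m\le1$. Choose an integer $\Phi\ge1$ such that $\|\phi\|_\infty\le\Phi$ for all probes and guards, and $|\phi-1|\le\Phi m$ for all probes. The second bound is possible because probes belong to $\mathcal R_1$.

Obtain $\tilde v_i$ from $v_i$ by dividing the coefficient of each $\kappa_\lambda$ by $\psi(\lambda)$. Then $\psi\tilde v_i=v_i$. Let the positive integer $c_0$ bound the sum of the absolute coefficients of each $\tilde v_i$. Set

$$\nu=\frac{\tau}{37c_0^2\Phi^2B^4},\qquad K=\nu^{-2}(4\Phi/\nu)^{2B}.$$

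These numbers, and $K^B$, are computable in time polynomial in $B$.

*Step 2: From products to sums.* Put $X=\sum_{j\in I}(\psi\phi)^{[K^j]}$. We claim that

$$\|F_{I,\phi}-X\|_\infty\le5B\Phi\nu. \tag{13}$$

Direct calculation gives $\nu\chi=\nu+(1-\nu)^2\psi$. This proves (13) when $|I|=1$.

For a probe, put $f=\chi\phi-1$. Then

$$|f|\le(2\Phi/\nu)\,m,\qquad\|\nu f-\psi\phi\|_\infty\le3\Phi\nu .$$

Expand $F_{I,\phi}=\nu\prod_{j\in I}(1+f^{[K^j]})$. The constant and linear terms together differ from $X$ by at most $\nu+3B\Phi\nu$.

For each $s$, at most one index $j$ has $m(s/K^j)>K^{-1/2}$. The terms with at least two factors therefore total at most $2^B(2\Phi/\nu)^BK^{-1/2}=\nu$. This proves (13).

Since $\|X\|_\infty\le B\Phi$, it follows that

$$\big|\,\|F_{I,\phi}u\|^2-\|Xu\|^2\big|\le35B^2\Phi^2\nu\|u\|^2. \tag{14}$$

*Step 3: Near orthogonality.* Let $0<\omega<\Omega$ and $v,w\in\mathcal H$. Put $y_1=\frac1{s+\Omega}v$ and $y_2=\frac\omega{s+\omega}w$. The Cauchy–Schwarz inequality and (F1) give

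$$|y_1(0)|\le\frac{\|v\|}{\sqrt{2\Omega}},\quad|y_2(0)|\le\sqrt{\frac\omega2}\,\|w\|,\quad\|y_1\|\le\frac{\|v\|}{\Omega},\quad\|\dot y_2\|\le\omega\|w\| .$$

Integration by parts yields

$$\Big|\Big\langle\frac s{s+\Omega}v,\frac\omega{s+\omega}w\Big\rangle\Big|=\big|y_1(0)y_2(0)-\langle y_1,\dot y_2\rangle\big|\le2\sqrt{\frac\omega\Omega}\,\|v\|\|w\| .$$

Now $\psi=\frac s{s+1}\cdot\frac1{s+1}$, and both factors have $H_\infty$ norm one. Hence two different summands of $Xu$ have an inner product of modulus at most $2K^{-1/2}\Phi^2\|u\|^2\le2\nu\Phi^2\|u\|^2$. By (F4), the $j$-th summand has norm $\|\phi u^{(j)}\|$.

Combining these facts with (14), the error in (a) is at most $37B^2\Phi^2\nu\|u\|^2\le\tau$.

*Step 4: Prescribed components.* Put $u=\sum_jU_{K^j}\tilde v_{\iota(j)}$. This signal is $(2K^B+c_0B)$-simple and satisfies $\|u\|\le c_0B$.

Its $j$-th summand contributes exactly $v_{\iota(j)}$ to $u^{(j)}$. An exponential in the $l$-th summand, $l\ne j$, is multiplied by $\psi(\lambda K^{l-j})\le2/K\le2\nu$, where $\lambda\in[1,2]$. Thus

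$$\|u^{(j)}-v_{\iota(j)}\|\le2c_0B\nu .$$

Both signals have norm at most $c_0B$. The error in (b) is therefore at most $4c_0^2\Phi^2B^2\nu\le\tau$. ∎
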